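# A SHORT PROOF OF THE MODERATE DEVIATION PRINCIPLE IN NONLINEAR BIFURCATING AUTOREGRESSIVE MODELS, UNDER A SHARP TAIL CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bitseki Penda and Olivier stated a moderate deviation principle for the Nadaraya–Watson estimators of a nonlinear bifurcating autoregressive process. Their setting has bounded Hölder autoregressive functions, and Hölder noise densities with a local lower bound and a polynomial upper bound. As stated, the result fails for some heavy-tailed noises. We show that, in this setting, it holds exactly when the exponential moments of a truncated and rescaled noise stay bounded. The proof of the principle is short. It rests on one exponential martingale identity and the Gärtner–Ellis theorem.

## 1. Introduction

**1.1. The model.** Bifurcating autoregressive processes go back to the work of Cowan and Staudte [8] on cell lineages. Guyon [13] treated them as Markov chains indexed by a tree, and their nonlinear version (NBAR) is studied in [3, 6, 7].

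Label the binary tree by the positive integers, the children of $k$ being $2k$ and $2k+1$. Generation $n$ is $\mathbb G_n=\{2^n,\dots,2^{n+1}-1\}$, and $\mathbb T_n=\{1,\dots,2^{n+1}-1\}$ collects generations $0$ to $n$.

**Definition 1.** Let $f_0,f_1:\mathbb R\to\mathbb R$ be measurable and let $G$ be a centered probability density on $\mathbb R^2$. The associated NBAR process is given by
$$X_{2k}=f_0(X_k)+\varepsilon_{2k},\qquad X_{2k+1}=f_1(X_k)+\varepsilon_{2k+1},\qquad k\ge1,$$
where the vectors $\xi_k=(\varepsilon_{2k},\varepsilon_{2k+1})$ are i.i.d. with density $G$ and independent of $X_1$. The law of $X_1$ is arbitrary.

We write $\xi$ for $\xi_1$, and $G_0,G_1$ for the marginals of $G$. The Euclidean norm is $\|\cdot\|$, while $|\cdot|_\infty$ and $|\cdot|_2$ are the supremum and $L^2$ norms of functions.

**1.2. The estimators.** Given a kernel $K$, bandwidths $h_n>0$, thresholds $\varpi_n>0$ and a point $x$, set
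$$N_n=|\mathbb T_n|h_n,\qquad w_k=K\Big(\frac{x-X_k}{h_n}\Big),\qquad \widehat\nu_n=\frac1{N_n}\sum_{k\in\mathbb T_n}w_k .$$
The dependence of $w_k$ on $n$ is left implicit. The Nadaraya–Watson type estimators of [6, 7] are
$$\widehat f_{\iota,n}(x)=\frac{\sum_{k\in\mathbb T_n}w_kX_{2k+\iota}}{N_n\,(\widehat\nu_n\vee\varpi_n)},\qquad \iota\in\{0,1\}.\tag{1}$$

**1.3. Objective.** We study the vector $Z_n=(Z_{0,n},Z_{1,n})$, where
$$Z_{\iota,n}=\frac{N_n}{b_n}\big(\widehat f_{\iota,n}(x)-f_\iota(x)\big),\qquad \sqrt{N_n}\ll b_n\ll N_n .$$

**Definition 2 (Moderate deviation principle, MDP).** Random vectors $V_n$ satisfy an MDP with speed $a_n\to\infty$ and rate function $J$ if, for all Borel sets $A$,
$$-\inf_{A^\circ}J\le\liminf_n\frac1{a_n}\log\mathbb P(V_n\in A)\le\limsup_n\frac1{a_n}\log\mathbb P(V_n\in A)\le-\inf_{\bar A}J .$$

The main result of Bitseki Penda and Olivier [7, Theorem 6] asserts an MDP for $Z_n$ throughout this range of $b_n$, with only a polynomial bound on the tails of the noise. Our aim is a simpler proof. However, **the statement is false in that generality** (Remark 8), because one large noise variable can produce a deviation. We therefore prove it in every case in which it is true. Under hypotheses implied by those of [7], we obtain the MDP from a tail condition (T), and we show separately that (T) is necessary. Condition (T) holds on the whole range if the noise has an exponential moment. It holds for every noise allowed in [7] if $b_n^2/N_n=o(\log N_n)$.

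For independent data, MDPs for kernel regression are proved by Mokkadem, Pelletier and Thiam [15]. For linear bifurcating models and for additive functionals of bifurcating Markov chains, see [1, 2, 4]. That an MDP requires a tail condition tied to the scale is well known for i.i.d. sums (Ledoux [14], Eichelsbacher and Löwe [12]), and Djellout [11] uses such a condition for martingales.

Several of our devices are borrowed. The splitting into denominator, bias and noise is that of [7]. Conditioning one generation at a time underlies the deviation inequalities of [2, 5]. Reading deviations off the compensator of an exponential martingale is the method of Puhalskii [16] and Dembo [9], and removing a small error from a Laplace transform by Hölder's inequality is standard. Truncation at level $b_n$ and lower bounds by large jumps come from the i.i.d. theory [12, 14]. Remark 9 explains where the simplification lies.

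## 2. Moderate deviation principle

**2.1. Model constraints.** Fix $\ell,r,\beta>0$ and $\lambda>5$. Let $m$ be the largest integer strictly smaller than $\beta$. A function is called $\beta$-Hölder on an interval if it has $m$ derivatives there and the $m$-th one is Hölder continuous with exponent $\beta-m$.

**Assumption 3.** The densities $G_0,G_1$ are $\beta$-Hölder on $\mathbb R$ and satisfy $G_\iota(y)\le r/(1+|y|^\lambda)$. For some $R>\ell$,
$$\kappa:=\min_{\iota\in\{0,1\}}\ \inf_{|y|\le R}G_\iota(y)>0 .$$

We set $d=R-\ell$. Since $\lambda>5$, we have $\mathbb E\|\xi\|^4<\infty$. The covariance matrix $\Gamma$ of $\xi$ is positive definite because $\xi$ has a density. Its diagonal entries are denoted by $\sigma_0^2,\sigma_1^2$.

**Assumption 4.** The point $x$ lies in $(-d,d)$. The functions $f_0,f_1$ are $\beta$-Hölder in a neighbourhood of $x$, and $|f_\iota|_\infty\le\ell$.

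**Assumption 5.** The kernel $K$ is measurable, bounded and compactly supported. It satisfies $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le m$.

Along a uniformly chosen lineage, the process is a Markov chain with transition density
$$Q(y,z)=\tfrac12\big(G_0(z-f_0(y))+G_1(z-f_1(y))\big)\le r.\tag{2}$$
We write $Qg(y)=\int Q(y,z)g(z)\,dz$. The letter $\nu$ stands both for the invariant law of this chain and for its continuous density. By Lemma 10 below, they exist and $\nu(x)>0$.

**2.2. Main result.** Put
$$\theta_n=\frac{b_n}{N_n},\qquad a_n=\frac{b_n^2}{N_n}=\theta_nb_n=\theta_n^2N_n .$$

**Theorem 6.** *Let Assumptions 3, 4 and 5 hold, let $\varpi_n\to0$, and let the positive sequences $h_n,b_n$ satisfy*
$$\text{(i)}\ \ \frac{b_n}{\sqrt{N_n}}\to\infty,\qquad\text{(ii)}\ \ \frac{b_n}{N_n}\to0,\qquad\text{(iii)}\ \ \frac{b_n}{N_nh_n^\beta}\to\infty .$$
*Then the following three statements are equivalent.*

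**(T)** *For every $M>0$,*
$$\limsup_n\ \mathbb E\exp\big(M\theta_n(\|\xi\|\wedge b_n)\big)<\infty .$$

**(M)** *The sequence $Z_n$ satisfies an MDP on $\mathbb R^2$ with speed $a_n$ and good rate function*
$$J_x(z)=\frac{\nu(x)}{2|K|_2^2}\,\langle z,\Gamma^{-1}z\rangle .$$

**(C)** *For every $\delta>0$ and $\iota\in\{0,1\}$,*
$$\lim_n\frac1{a_n}\log\mathbb P(|Z_{\iota,n}|>\delta)=-\frac{\nu(x)\,\delta^2}{2\sigma_\iota^2|K|_2^2}.$$

Statements (M) and (C) are the conclusions of Theorem 6 and Corollary 7 of [7], and the hypotheses made there imply ours. In [7] it is also required that $2d\kappa>1/2$, that $h_n$ be proportional to $|\mathbb T_n|^{-\alpha}$ with $1/(2\beta+1)<\alpha<1$, that the noise satisfy a second positivity assumption, and that the negative part of $K$ be small. We need none of these.

**Corollary 7.** *Under the hypotheses of Theorem 6:*

(a) *If $\mathbb Ee^{c\|\xi\|}<\infty$ for some $c>0$, then* (M) *holds.*

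(b) *If $a_n=o(\log N_n)$, then* (M) *holds.*

(c) *If $\mathbb P(\|\xi\|>s)\ge s^{-p}$ for some $p>0$ and all large $s$, then* (M) *holds only if $a_n=o(\log N_n)$.*

**Remark 8 (A counterexample to the statement in [7]).** Let $\varepsilon_2,\varepsilon_3$ be independent with density
$$g(y)=\frac{3}{2\pi(1+y^6)},$$
so that $\lambda=6$. Take $f_0=f_1=0$, $x=0$, $\ell=1/10$, $R=3/4$, $\beta=1/2$ and $K=\mathbf 1_{[-1/2,1/2]}$. Take also $h_n=|\mathbb T_n|^{-2/3}$ and $b_n=N_n^{3/4}$.

Conditions (i)–(iii) hold. Since $\kappa=g(3/4)>2/5$, we have $2d\kappa>1/2$. The kernel is nonnegative and even, so it is admissible in [7] with $n_0=1$. The second positivity assumption [7, Assumption 4] asks that the marginals be bounded below on a certain compact interval, and $g$ is bounded below on all of them. (The integral $\eta$ used there to specify the interval diverges as printed. The example does not depend on how this is corrected.)

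Yet $a_n=\sqrt{N_n}$, so (M) and (C) both fail by Corollary 7(c). The gap is in Step 3 of the proof in [7]. That step imports a truncation argument from [1], where the noise has exponential moments.

**Remark 9 (Comparison of the proofs).** The argument of [7] uses the Bernstein inequality for bifurcating Markov chains of [5] and a refinement of it. It also uses bias and positivity estimates from [6], an MDP for martingale arrays, and the truncation of [1]. None of these is used here.

Instead, we measure errors by their exponential moments. One elementary lemma (Lemma 12) then treats the denominator, the bias and the compensator of the noise term. It goes back only a fixed number of generations, so the rate of mixing is irrelevant. Its conclusion can be inserted directly into a Laplace transform, so no martingale limit theorem is needed.

## 3. Proofs

**3.1. Preliminaries.** Conditions (i)–(iii) give $a_n\to\infty$, $\theta_n\to0$ and $h_n\to0$, hence also $N_n,b_n\to\infty$. We say that $V_n\to0$ *super-exponentially* if $a_n^{-1}\log\mathbb P(\|V_n\|>\delta)\to-\infty$ for all $\delta>0$. We quote two textbook facts.

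* *Gärtner–Ellis theorem, quadratic case* [10, Theorem 2.3.6]. Suppose that $a_n^{-1}\log\mathbb Ee^{a_n\langle t,V_n\rangle}\to\frac12\langle t,\Sigma t\rangle$ for all $t$, with $\Sigma$ positive definite. Then $V_n$ satisfies an MDP with speed $a_n$ and good rate function $\frac12\langle z,\Sigma^{-1}z\rangle$.
* *Exponential equivalence* [10, Theorem 4.2.13]. If in addition $V_n'-V_n\to0$ super-exponentially, then $V_n'$ satisfies the same MDP.

The next lemma is Doeblin's classical estimate, also used in [7]. We prove it in the Appendix.

**Lemma 10 (Uniform ergodicity).** *The kernel $Q$ has a unique invariant law $\nu$. This law has a continuous density, which is at least $\kappa$ on $[-d,d]$. With $\rho=1-2d\kappa\in[0,1)$, every bounded measurable $g$ satisfies*
$$|Q^jg-\nu(g)|_\infty\le2\rho^j|g|_\infty,\qquad j\ge0 .$$

Let $F:\mathbb R\times\mathbb R^2\to\mathbb R$ be bounded and measurable, and put $\Psi_F(y)=\log\mathbb Ee^{F(y,\xi)}$. Each $X_k$ is a function of $X_1,\xi_1,\dots,\xi_{k-1}$. Integrating out the $\xi_k$ in decreasing order of $k$ therefore gives
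$$\mathbb E\exp\sum_{k\in\mathbb T_i}\big(F(X_k,\xi_k)-\Psi_F(X_k)\big)=1,\qquad i\ge0.\tag{3}$$

**Definition 11 (Negligible sequence).** A sequence of real random variables $U_n$ is *negligible* if $\log\mathbb Ee^{M|U_n|}=o(a_n)$ for every $M>0$. We write $U_n\approx U_n'$ when $U_n-U_n'$ is negligible.

By the Cauchy–Schwarz inequality, negligible sequences form a vector space. By Markov's inequality, $U_n\approx0$ implies that $U_n/a_n\to0$ super-exponentially. The definition also gives the following criterion at once.

$(\ast)$ If for each $\eta>0$ there is a negligible $V_n$ such that $|U_n|\le\eta a_n+|V_n|$ for large $n$, then $U_n$ is negligible.

Write $S_i(g)=\sum_{k\in\mathbb T_i}g(X_k)$.

**Lemma 12 (Averaging).** *Let $g_n$ be bounded measurable functions such that*
$$|g_n|_\infty\to0,\qquad|\mathbb T_n|\,|Q(g_n^2)|_\infty=o(a_n),\tag{4}$$
*and $|\mathbb T_n|\,|Qg_n|_\infty=O(a_n)$. Then $S_n(g_n)\approx|\mathbb T_n|\,\nu(g_n)$.*

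*Proof.* We first show that (4) alone implies, for each fixed $j\ge0$,
$$S_{n-j}(g_n)\approx2S_{n-j-1}(Qg_n).\tag{5}$$
The difference of the two sides is $g_n(X_1)+U_n$, where $U_n=\sum_{k\in\mathbb T_{n-j-1}}F_n(X_k,\xi_k)$ and
$$F_n(y,\xi)=g_n(f_0(y)+\varepsilon_2)+g_n(f_1(y)+\varepsilon_3)-2Qg_n(y).$$
This variable is centered, is bounded by $4|g_n|_\infty$, and has variance at most $4Q(g_n^2)(y)$. Fix $M\in\mathbb R$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\Psi_{MF_n}\le4M^2|Q(g_n^2)|_\infty$ for large $n$. By (3),
$$\log\mathbb Ee^{MU_n}\le4M^2|\mathbb T_n|\,|Q(g_n^2)|_\infty=o(a_n).$$
Using both signs of $M$, we obtain (5).

For $j\ge1$ we have $|Q^jg_n|_\infty=O(a_n/|\mathbb T_n|)$, and $a_n/|\mathbb T_n|=\theta_n^2h_n\to0$. Hence the sequence $Q^jg_n$ satisfies (4) too. We may thus iterate (5), and for each fixed $j\ge1$,
$$S_n(g_n)\approx2^jS_{n-j}(Q^jg_n).$$
Now $2^j|\mathbb T_{n-j}|=|\mathbb T_n|+1-2^j$, so Lemma 10 applied to $Qg_n$ gives
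$$\big|2^jS_{n-j}(Q^jg_n)-|\mathbb T_n|\nu(g_n)\big|\le2\rho^{j-1}|\mathbb T_n|\,|Qg_n|_\infty+2^j|g_n|_\infty .$$
Given $\eta>0$, we can fix $j$ so that this is at most $\eta a_n$ for large $n$. Criterion $(\ast)$ ends the proof. $\square$

**3.2. Proof of Theorem 6: (T) implies (M).** Write $f=(f_0,f_1)$. On the event $\{\widehat\nu_n\ge\varpi_n\}$, formula (1) reads
$$Z_n=\frac{W_n+B_n}{b_n\widehat\nu_n},\qquad W_n=\sum_{k\in\mathbb T_n}w_k\xi_k,\qquad B_n=\sum_{k\in\mathbb T_n}w_k\big(f(X_k)-f(x)\big).\tag{6}$$
Condition (T) is not used in Steps 1 and 2.

*Step 1. The denominator.* Let $\varphi$ be bounded, measurable and compactly supported, and take $g_n(y)=\theta_n^2\varphi((x-y)/h_n)$. By (2),
$$|\mathbb T_n|\,|Qg_n|_\infty=O(a_n),\qquad|\mathbb T_n|\,|Q(g_n^2)|_\infty=O(\theta_n^2a_n).$$
Moreover $|\mathbb T_n|\nu(g_n)=a_n\int\varphi(u)\nu(x-h_nu)\,du$. Lemma 12 and the continuity of $\nu$ yield
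$$\theta_n^2\sum_{k\in\mathbb T_n}\varphi\Big(\frac{x-X_k}{h_n}\Big)\approx a_n\,\nu(x)\int\varphi.\tag{7}$$
For $\varphi=K$ the left side is $a_n\widehat\nu_n$. Hence $\widehat\nu_n-\nu(x)\to0$ super-exponentially.

*Step 2. The bias.* Take $g_n(y)=\theta_nK((x-y)/h_n)(f_\iota(y)-f_\iota(x))$. This function is uniformly $o(\theta_n)$ and vanishes outside an interval of length $O(h_n)$. So (4) follows from (2).

The derivatives of $G_0,G_1$ up to order $m$ are bounded on compact sets, and $f_0,f_1$ are bounded. Multiplying two Taylor expansions, we get, as $v\to0$ and uniformly in $y$,
$$\big(f_\iota(x-v)-f_\iota(x)\big)\,Q(y,x-v)=\sum_{j=1}^mc_j(y)v^j+O(|v|^\beta).$$
Put $v=h_nu$ and integrate against $K(u)\,du$. The polynomial part vanishes by Assumption 5, so by (iii)
$$|\mathbb T_n|\,|Qg_n|_\infty=O(\theta_nN_nh_n^\beta)=o(a_n).$$
Since $|\nu(g_n)|=|\nu(Qg_n)|\le|Qg_n|_\infty$, Lemma 12 gives $S_n(g_n)\approx0$. But $S_n(g_n)/a_n$ is coordinate $\iota$ of $B_n/b_n$. Hence $B_n/b_n\to0$ super-exponentially.

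*Step 3. The noise term.* Set
$$Y_n=\|\xi\|\wedge b_n,\qquad\bar\xi_k=\xi_k\mathbf 1_{\{\|\xi_k\|\le b_n\}},\qquad\overline W_n=\sum_{k\in\mathbb T_n}w_k\bar\xi_k .$$
By Hölder's inequality and (T), for every $M>0$,
$$\mathbb E\big[\|\xi\|^3e^{M\theta_nY_n}\big]\le\big(\mathbb E\|\xi\|^4\big)^{3/4}\big(\mathbb Ee^{4M\theta_nY_n}\big)^{1/4}=O(1).\tag{8}$$
In particular $\mathbb P(\|\xi\|>b_n)=O(b_n^{-3}e^{-Ma_n})$. The variables $w_k$ and $\xi_k$ are independent, and (2) gives $\sum_{k\in\mathbb T_n}\mathbb P(w_k\ne0)=O(N_n)=O(b_n^2)$. A union bound shows that
$$\mathbb P(W_n\ne\overline W_n)=O(e^{-Ma_n})\quad\text{for every }M>0.\tag{9}$$

Next let $\Lambda_n(u)=\log\mathbb Ee^{\theta_n\langle u,\bar\xi_1\rangle}$, and expand the exponential to second order, with $u$ in a bounded set. The linear term has expectation $o(\theta_n^2)$, because $\mathbb E\xi=0$ gives
$$\|\mathbb E\bar\xi_1\|\le\mathbb E\|\xi\|^2/b_n=O(\theta_n/a_n).$$
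The second moments of $\bar\xi_1$ converge to those of $\xi$. The remainder has expectation $O(\theta_n^3)$, by (8) and the bound $|e^s-1-s-s^2/2|\le|s|^3e^{|s|}$. Thus, uniformly on bounded sets,
$$\Lambda_n(u)=\tfrac12\theta_n^2\langle u,\Gamma u\rangle+o(\theta_n^2).$$
Fix $t\in\mathbb R^2$. Since $\Lambda_n(0)=0$, there are deterministic $\eta_n\to0$ such that
$$\Big|\sum_{k\in\mathbb T_n}\Lambda_n(w_kt)-\tfrac12\langle t,\Gamma t\rangle\,\theta_n^2\sum_{k\in\mathbb T_n}w_k^2\Big|\le\eta_n\,\theta_n^2\sum_{k\in\mathbb T_n}\mathbf 1_{\{w_k\ne0\}}.$$
Apply (7) to $\varphi=K^2$ and to $\varphi=\mathbf 1_{\{K\ne0\}}$, and use $(\ast)$. With $q(t)=\frac12\nu(x)|K|_2^2\langle t,\Gamma t\rangle$, we find that
$$U_n:=\sum_{k\in\mathbb T_n}\Lambda_n(w_kt)-a_nq(t)\quad\text{is negligible.}$$

Let $A_n(t)=\theta_n\langle t,\overline W_n\rangle$. Identity (3) says that $\mathbb Ee^{A_n(t)-U_n}=e^{a_nq(t)}$. For conjugate exponents $p,p'>1$, Hölder's inequality then gives
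$$e^{a_nq(t)}\le\big(\mathbb Ee^{A_n(pt)}\big)^{1/p}\big(\mathbb Ee^{p'|U_n|}\big)^{1/p'},\qquad\mathbb Ee^{A_n(t/p)}\le e^{a_nq(t)/p}\big(\mathbb Ee^{p'|U_n|}\big)^{1/p'}.$$
In both bounds the last factor is $e^{o(a_n)}$. Replace $t$ by $t/p$ in the first and by $pt$ in the second. Since $q$ is quadratic,
$$\frac{q(t)}p\le\liminf_n\frac1{a_n}\log\mathbb Ee^{A_n(t)}\le\limsup_n\frac1{a_n}\log\mathbb Ee^{A_n(t)}\le p\,q(t).$$
Let $p\downarrow1$, and note that $A_n(t)=a_n\langle t,\overline W_n/b_n\rangle$. By the Gärtner–Ellis theorem with $\Sigma=|K|_2^2\,\Gamma/\nu(x)$, the sequence $\overline Z_n=\overline W_n/(b_n\nu(x))$ satisfies an MDP with speed $a_n$ and rate function $J_x$.

*Step 4. Conclusion.* Take $n$ so large that $\varpi_n\le\nu(x)/2$. If $\widehat\nu_n\ge\nu(x)/2$ and $W_n=\overline W_n$, then (6) gives
$$\|Z_n-\overline Z_n\|\le\frac2{\nu(x)}\Big(\frac{\|B_n\|}{b_n}+|\widehat\nu_n-\nu(x)|\,\|\overline Z_n\|\Big).$$
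By Steps 1 and 2 and by (9), for all $\delta,L>0$,
$$\limsup_n\frac1{a_n}\log\mathbb P(\|Z_n-\overline Z_n\|>\delta)\le\limsup_n\frac1{a_n}\log\mathbb P(\|\overline Z_n\|\ge L)\le-\inf_{\|z\|\ge L}J_x(z).$$
Letting $L\to\infty$ shows that $Z_n-\overline Z_n\to0$ super-exponentially. This proves (M). $\square$

**3.3. Proof of Theorem 6: necessity of (T).** This part serves only to show that no case has been lost. Applying (M) to the set $\{|z_\iota|>\delta\}$ gives (C), so it remains to deduce (T) from (C).

Fix $\iota$ and a sign, and put $\zeta_k=\pm\varepsilon_{2k+\iota}$. Let $s_n\in[1/\theta_n,b_n]$ be any sequence, and let $p_n=\mathbb P(\zeta_1>s_n/2)$. We claim that
$$\frac{\log p_n}{\theta_ns_n}\to-\infty.\tag{10}$$
Fix $L\ge1$ and set $j_n=\lceil Lb_n/s_n\rceil$, so that
$$j_n\le2Lb_n/s_n\le2La_n=o(N_n).$$
We shall produce a deviation from $j_n$ jumps in the last generation.

Choose $c_0>0$ such that $\{K\ge c_0\}$ has positive Lebesgue measure. Given $(X_k)_{k\in\mathbb T_{n-1}}$, the $2^{n-1}$ variables $X_{2k}$, $k\in\mathbb G_{n-1}$, are independent, with densities at least $\kappa$ on $[-d,d]$. For large $n$, the number of $k\in\mathbb G_n$ with $w_k\ge c_0$ therefore stochastically dominates a binomial variable whose mean is of order $N_n$. Let $E_n$ be the event that this number is at least $j_n$ and that $\nu(x)/2\le\widehat\nu_n\le2\nu(x)$. By Chebyshev's inequality and Step 1, $\mathbb P(E_n)\to1$.

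On $E_n$, let $I_n$ consist of the first $j_n$ such indices. Define
$$V_n=\frac{\mathbf 1_{E_n}}{b_n(\widehat\nu_n\vee\varpi_n)}\sum_{k\in I_n}w_k\zeta_k,\qquad V_n'=\pm Z_{\iota,n}-V_n .$$
The objects $E_n$, $I_n$, $\widehat\nu_n$ and $w_k$ are measurable with respect to $\mathcal X_n=\sigma(X_k,k\in\mathbb T_n)$. The variables $\zeta_k$, $k\in\mathbb G_n$, are i.i.d., centered and independent of $\mathcal X_n$. Hence $\mathbb EV_n^2=O(j_n/b_n^2)\to0$. By (C), $Z_{\iota,n}\to0$ in probability. Therefore
$$\mathbb P(E_n\cap\{V_n'\ge-1\})\ge1/2\quad\text{for large }n.$$

Conditionally on $\mathcal X_n$, on the event $E_n$, the variable $V_n'$ depends only on the $\zeta_k$ with $k\in\mathbb G_n\setminus I_n$. Independently of these, all the $\zeta_k$ with $k\in I_n$ exceed $s_n/2$ with probability $p_n^{j_n}$. When they do, $V_n\ge c_1L$, where $c_1=c_0/(4\nu(x))$. For $L>2/c_1$ and large $n$, it follows that
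$$p_n^{j_n}\le2\,\mathbb P(|Z_{\iota,n}|>c_1L/2)\le e^{-c_2L^2a_n}.$$
The last bound comes from (C), with $c_2>0$ independent of $L$. Since $j_n\le2Lb_n/s_n$, we get $\log p_n\le-c_2L\theta_ns_n/2$. As $L$ can be arbitrarily large, (10) follows.

The sequence $s_n$ was arbitrary, so (10) is uniform over $[1/\theta_n,b_n]$. If $\|\xi\|>s$, then one of the four variables $\pm\varepsilon_2,\pm\varepsilon_3$ exceeds $s/2$. Given $M>0$, we thus have for large $n$
$$\mathbb P(\|\xi\|>s)\le4e^{-(M+1)\theta_ns},\qquad1/\theta_n\le s\le b_n .$$
Consequently
$$\mathbb Ee^{M\theta_nY_n}=1+\int_0^{b_n}M\theta_ne^{M\theta_ns}\,\mathbb P(\|\xi\|>s)\,ds\le e^M+4M,$$
which is (T). $\square$

**3.4. Proof of Corollary 7.** In case (a), condition (T) holds because $M\theta_n\le c$ for large $n$.

In case (b), split according to whether $\|\xi\|\le1/\theta_n$. Chebyshev's inequality gives
$$\mathbb Ee^{M\theta_nY_n}\le e^M+\theta_n^2e^{Ma_n}\,\mathbb E\|\xi\|^2 .$$
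Since $\theta_n^2e^{Ma_n}=a_ne^{Ma_n}/N_n\to0$, condition (T) holds.

In case (c), for large $n$ we have $\mathbb Ee^{M\theta_nY_n}\ge e^{Ma_n}b_n^{-p}\ge e^{Ma_n}N_n^{-p}$. So (T) forces $\limsup_na_n/\log N_n\le p/M$ for every $M>0$. $\square$

## 4. Appendix

*Proof of Lemma 10.* If $|z|\le d$, then $|z-f_\iota(y)|\le R$ for all $y$. Hence
$$Q(y,z)=\kappa\mathbf 1_{[-d,d]}(z)+\widetilde Q(y,z),$$
where $\widetilde Q\ge0$ and $\int\widetilde Q(y,z)\,dz=\rho$. For probability measures $\mu,\mu'$ we have $(\mu-\mu')Q=(\mu-\mu')\widetilde Q$. The map $\mu\mapsto\mu Q$ thus contracts the total variation norm by the factor $\rho$. By Banach's theorem it has a unique fixed point $\nu$, and $|Q^jg(y)-\nu(g)|\le2\rho^j|g|_\infty$ for all $y$.

By invariance, $\nu$ has density $z\mapsto\int Q(y,z)\,\nu(dy)$. This density is at least $\kappa$ on $[-d,d]$, and it is continuous by (2) and dominated convergence. $\square$
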